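# WORST-CASE RATES OF A HALPERN-TYPE FORWARD-BACKWARD ALGORITHM WITH INCREASING STEP SIZES FOR CONVEX MINIMIZATION AND FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inertial Halpern-type forward-backward algorithm of Adamu, Deepho, Ibrahim and Abubakar for finding a minimizer of a convex function that is also a fixed point of a nonexpansive mapping. We use the weights of their $L_2$ example, with inertial and relaxation terms of size $o(n^{-3/2})$. The step size is increased $K$ times, through fixed values but at arbitrary times. For $K=0,1,2,3$, the worst-case objective gap at iteration $n$ has exact order $n^{-1}$, $n^{-3/4}$, $n^{-2/3}$, $n^{-7/12}$, respectively. For each fixed $K\ge4$, it lies between constant multiples of $n^{-12/K}$ and $n^{-2/(K+1)}$. In particular, no polynomial rate holds uniformly over nondecreasing step sizes. A single decrease of the step size can already produce a gap of order $n^{-1/2}$.

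**Keywords:** Convex minimization, nonexpansive, Halpern iteration, variable step size, lower bound.

## 1. Introduction

Throughout, $H$ denotes a real Hilbert space. A map $S:H\to H$ is *nonexpansive* when $\|Sx-Sy\|\le\|x-y\|$ for all $x,y$, and $F(S)$ is its set of fixed points. Suppose that $h:H\to\mathbb R$ is convex with a $(1/\alpha)$-Lipschitz gradient, and that $g:H\to\mathbb R\cup\{\infty\}$ is proper, convex and lower semicontinuous. We consider the problem

$$\text{find } x\in H \text{ with } 0\in\nabla h(x)+\partial g(x)\ \text{ and }\ Sx=x. \tag{1.1}$$

The inclusion says that $x$ minimizes $f:=h+g$. Equivalently, $x$ is fixed by the forward-backward map

$$T_\lambda:=(I+\lambda\partial g)^{-1}(I-\lambda\nabla h),\qquad 0<\lambda<2\alpha .$$

In 2010, Takahashi, Takahashi and Toyoda [15] gave a strongly convergent method for (1.1), with general monotone operators in place of $\nabla h$ and $\partial g$. Their step sizes satisfy $\lambda_{n+1}-\lambda_n\to0$. In 2021, building on this work and on Kitkuan *et al.* [9], Adamu *et al.* [1] proposed the scheme

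$$\begin{cases} w_n=x_n+\alpha_n(x_n-x_{n-1}),\\ z_n=\gamma_nw_n+(1-\gamma_n)T_{\lambda_n}w_n,\\ y_n=s_nw_n+(1-s_n)T_{\lambda_n}z_n,\\ x_{n+1}=\tau_nu+\sigma_nw_n+\mu_nSy_n .\end{cases} \tag{1.2}$$

Their convergence theorem places no condition on the variation of $\{\lambda_n\}$, and it gives no rate.

For a fixed operator, rates are well understood. Sabach and Shtern [13] obtained $O(1/n)$ estimates, and Lieder [11] found the following sharp form.

**Theorem 1.1** ([11]). *Let $R:H\to H$ be nonexpansive and $x^*\in F(R)$. If $x_1=u$ and $x_{n+1}=\frac1{n+1}u+\frac n{n+1}Rx_n$, then $\|x_n-Rx_n\|\le 2\|u-x^*\|/n$.*

Leuştean and Pinto [10] proved rates for an anchored iteration with two fixed mappings. For variable step sizes, the closest results known to us are those of Cheval and Leuştean [6] and Cheval [5], the latter quantifying a method of Boţ and Meier [4]. They use either a particular schedule with increments $O(n^{-2})$ or a Cauchy modulus for $\sum|\lambda_{n+1}-\lambda_n|$. Even for one change of step size, they give no rate that is uniform in the time of the change.

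We ask what rate can be added to the result of [1] when the step size is increased $K$ times. Let $W_K(n)$ be the worst value of $f(T_{\lambda_n}x_n)-\min f$ under Assumptions 3.1 and 3.2 below. These fix the weights and the step values, and make the inertial and relaxation terms $o(n^{-3/2})$. We prove that

$$W_0(n)\asymp n^{-1},\qquad W_1(n)\asymp n^{-3/4},\qquad W_2(n)\asymp n^{-2/3},\qquad W_3(n)\asymp n^{-7/12},$$

and that, for each fixed $K\ge4$ and all large $n$,

$$c\,n^{-12/K}\le W_K(n)\le C\,n^{-2/(K+1)} .$$

Thus the exponent has order $1/K$. We do not determine its exact value for $K\ge4$. The lower bounds use $h=0$, a weighted $\ell_1$ seminorm $g$ and a nonlinear $S$. The problem and the times of the increases depend on $n$.

**Remark 1.2.** Several ingredients have precedents. Constructing an example from pairwise inequalities and then extending the operator is standard in performance estimation [12]. Comparing the last iterate with earlier iterates is familiar from subgradient methods [14]. Lemma 3.6 is related to the square-root estimate of Baillon and Bruck [2]. The moving vector in Lemma 3.12 plays the role of the slow rotations in the lower bound of Gu and Yang [7].

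## 2. Preliminaries

We use Theorem 1.1 and two further standard results.

**Lemma 2.1** (see [3]). *Let $x,y\in H$, $0<\lambda<2\alpha$ and $p=T_\lambda x$.*

(i) $\frac\alpha2\|\nabla h(y)-\nabla h(x)\|^2\le h(y)-h(x)-\langle\nabla h(x),y-x\rangle\le\frac1{2\alpha}\|y-x\|^2$. *In particular, $\nabla h$ is $\alpha$-inverse strongly monotone.*

(ii) *$T_\lambda$ is nonexpansive, $F(T_\lambda)=\operatorname{argmin}f$, and $(x-p)/\lambda-\nabla h(x)\in\partial g(p)$.*

(iii) $f(p)\le f(y)+\frac1\lambda\langle x-p,p-y\rangle+\frac1{2\alpha}\|x-p\|^2$.

**Lemma 2.2** ([8], [16]). *A nonexpansive map from a subset of $H$ into $H$ extends to a nonexpansive map on $H$.*

**Remark 2.3.** The letters $c,C$ denote positive constants that may change from line to line. They may depend on $K$, $\alpha$, the step values and the sequences in (A2) below. They never depend on the problem, on $n$, or on the times of the increases. The same applies to $O(\cdot)$ and $\asymp$.

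## 3. Main results

**Assumption 3.1.** *The data $H,h,g,S$ are as in (1.1), and there is $x^*\in F(S)\cap\operatorname{argmin}f$ with $\|u-x^*\|\le1$.*

**Assumption 3.2.** *Numbers $0<\ell_0<\dots<\ell_K<2\alpha$ are fixed, and*

(A1) $\tau_n=\frac1{n+1}$ *and* $\sigma_n=\mu_n=\frac n{2(n+1)}$;

(A2) *$\epsilon_n,\gamma_n,s_n\in[0,1)$ are fixed sequences with $\epsilon_n+\gamma_n+s_n=o(n^{-3/2})$;*

(A3) *$\lambda_n=\ell_i$ for $J_i\le n<J_{i+1}$, where the integers $1=J_0<J_1<\dots<J_K$ are arbitrary and $J_{K+1}=\infty$.*

After a shift of the index, the parameters in [1, Section 4.4] satisfy (A1) and (A2).

**Algorithm 3.3.**

**Step 0.** Set $x_0=x_1=u$ and $n=1$.

**Step 1.** Take any $\alpha_n\ge0$ with $\alpha_n\|x_n-x_{n-1}\|\le\epsilon_n$.

**Step 2.** Obtain $x_{n+1}$ from (1.2), increase $n$ by one, and return to Step 1.

From now on we write $\hat x_n$ for these iterates. We define $W_K(n)$ as the supremum of $f(T_{\lambda_n}\hat x_n)-\min f$ over all data in Assumption 3.1, all times in (A3) and all choices in Step 1.

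**Remark 3.4.** Put $R_\lambda=\frac12(I+ST_\lambda^2)$ and $R_k=R_{\lambda_k}$, and let

$$x_1=u,\qquad x_{k+1}=\frac1{k+1}u+\frac k{k+1}R_kx_k. \tag{3.1}$$

Both $x_k$ and $R_kx_k$ lie within distance $1$ of $x^*$, so $\|x_{k+1}-R_kx_k\|\le2/k$. The map $w_k\mapsto\frac12(w_k+Sy_k)$ in (1.2) is nonexpansive, and its value at $x_k$ is within $\gamma_k+s_k$ of $R_kx_k$. Hence

$$(k+1)\|\hat x_{k+1}-x_{k+1}\|\le k\|\hat x_k-x_k\|+k(\epsilon_k+\gamma_k+s_k).$$

Thus $\|\hat x_n-x_n\|=o(n^{-1/2})$, uniformly in the problem and the step sizes. We shall work with (3.1).

### 3.1. The upper bound

Moving a linear term from $h$ to $g$ does not change $T_\lambda$. We may therefore assume that $h,g\ge0$ and $h(x^*)=g(x^*)=0$. Define

$$\varphi_\lambda(x)=f(T_\lambda x)+\|x-T_\lambda x\|^2,\qquad \Phi_\lambda(x)=\varphi_\lambda(x)+\varphi_\lambda(T_\lambda x)+\|x-R_\lambda x\|^2,$$

and write $\Phi_k=\Phi_{\lambda_k}(x_k)$. The order of the step sizes enters through the next lemma.

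**Lemma 3.5.** *If $0<\lambda<\lambda'<2\alpha$, then for all $x,x'\in H$,*

$$\|R_{\lambda'}x'-R_\lambda x\|^2+c\,\Phi_{\lambda'}(x')\le\|x'-x\|^2+C\,\Phi_\lambda(x). \tag{3.2}$$

*Proof.* Let $p=T_\lambda x$, $p'=T_{\lambda'}x'$, $r=x-p$ and $r'=x'-p'$. By Lemma 2.1,

$$\langle r'/\lambda'-r/\lambda,\,p'-p\rangle\ge\langle\nabla h(x')-\nabla h(x),p'-p\rangle\ge-\frac{\|r'-r\|^2}{4\alpha}.$$

Since $h\ge\frac\alpha2\|\nabla h\|^2$, for $0<\varepsilon<1$ we also have

$$\begin{aligned}\langle r'/\lambda',p'-p\rangle&\ge g(p')+h(x')-f(p)+\tfrac\alpha2\|\nabla h(x')-\nabla h(p)\|^2-\langle\nabla h(x'),r'\rangle\\ &\ge g(p')+\varepsilon h(x')-(1+\varepsilon^{-1})f(p)-\frac{\|r'\|^2}{4\alpha(1-\varepsilon)} .\end{aligned}$$

Multiply these inequalities by $2\lambda$ and $2(\lambda'-\lambda)$, respectively, and add $\|r'-r\|^2$ to their sum. This gives

$$\|x'-x\|^2-\|p'-p\|^2\ge\Big(1-\frac\lambda{2\alpha}\Big)\|r'-r\|^2-\frac{\lambda'-\lambda}{2\alpha(1-\varepsilon)}\|r'\|^2+c\big(g(p')+h(x')\big)-Cf(p).$$

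As $\lambda'<2\alpha$, the first two terms on the right sum to at least $c\|r'\|^2-C\|r\|^2$ when $\varepsilon$ is small. Also, $h(p')\le2h(x')+\|r'\|^2/\alpha$. Therefore

$$\|p'-p\|^2+c\,\varphi_{\lambda'}(x')\le\|x'-x\|^2+C\varphi_\lambda(x).$$

Apply this once more, to the pair $p,p'$. Then (3.2) follows from

$$\|R_{\lambda'}x'-R_\lambda x\|^2\le\tfrac12\|x'-x\|^2+\tfrac12\|T_{\lambda'}^2x'-T_\lambda^2x\|^2-\|(x'-R_{\lambda'}x')-(x-R_\lambda x)\|^2.\qquad\square$$

Using (3.2) with $x=x^*$ and $\lambda=\lambda'/2$, and renaming, we obtain

$$\|R_\lambda x-x^*\|^2+c\,\Phi_\lambda(x)\le\|x-x^*\|^2.$$

Since $\|x_{k+1}-x^*\|^2\le\|R_kx_k-x^*\|^2+1/k$, it follows that

$$c\sum_{k=s}^{t-1}\Phi_k\le2\|x_t-x_s\|+\frac{t-s}s\qquad(s<t). \tag{3.3}$$

We also record that, whenever $\lambda_k=\lambda_{k+m}$,

$$x_{k+m+1}-x_{k+1}=\frac k{k+1}(R_kx_{k+m}-R_kx_k)+\frac{m\,(R_kx_{k+m}-u)}{(k+1)(k+m+1)}. \tag{3.4}$$

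**Lemma 3.6.** *Let the step size be constant on $[s,t]$, where $t\le2s$, and put $M=t-s+1$. Suppose that $\|x_{k'}-x_k\|\le\omega$ whenever $s\le k<k'\le t+1$ and $k'-k\le\sqrt M$. Then*

$$\|x_{t+1}-x_t\|\le C\big(\omega/\sqrt M+1/t\big).$$

*Proof.* Put $v_k=x_{k+1}-x_k$ and $\tilde v_k=\frac k{k+1}(R_kx_{k+1}-R_kx_k)$. For $s\le k<t$, (3.4) and the firm nonexpansiveness of $R_k$ give

$$\|v_{k+1}-\tilde v_k\|\le8/t^2,\qquad\|\tilde v_k\|^2+\|v_k-\tilde v_k\|^2\le\|v_k\|^2.$$

Hence $V_k:=\|v_k\|+8(t-k)/t^2$ satisfies $V_k^2-V_{k+1}^2\ge\|v_k-\tilde v_k\|^2$.

Suppose that $k+16m^2\le t$, and divide $[k,k+16m^2)$ into $16m$ intervals of length $m$. On one of them, say $[j,j+m)$, we have $\sum_l\|v_l-\tilde v_l\|^2\le V_k^2/(16m)$. Every $v_l$ in that interval is then within $V_k/4+8/t$ of $v_j$. Their sum has norm at most $\omega$, so

$$V_{k+16m^2}\le V_j\le\omega/m+V_k/4+16/t .$$

Start from $V_s\le\omega+8/t$ and use $m=1,2,4,\dots$ in succession, for as long as possible. By induction, the bound after using $m$ is $2\omega/m+22/t$. The last $m$ used is comparable to $\sqrt M$. If none can be used, then $M\le16$ and $V_t\le V_s$ suffices. $\square$

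For $1\le i\le K$, $m\ge1$ and $d>0$, call $y\in H$ an *$(i,m,d)$-reference point* if $\|x_{J_i}-y\|\le Cd$ and

$$\|R_{\ell_j}x-y\|^2+c\,\Phi_{\ell_j}(x)\le\|x-y\|^2+\frac Cm\big(\|x-y\|^2+d^2\big)\qquad(x\in H,\ i\le j\le K). \tag{3.5}$$

Such a point can replace a solution for about $m$ iterations. Indeed, for every $y\in H$,

$$\|x_{k+1}-y\|^2\le(1+1/m)\|R_kx_k-y\|^2+8m/k^2. \tag{3.6}$$

If $y$ is a reference point and $d\ge m/J_i$, then (3.5) and (3.6) give, for $k\ge J_i$,

$$\|x_{k+1}-y\|^2+c\,\Phi_k\le(1+C/m)\|x_k-y\|^2+Cd^2/m.$$

Consequently,

$$\|x_k-y\|\le Cd,\qquad\Phi_k\le Cd\big(\|x_{k+1}-x_k\|+d/m\big)\qquad(J_i\le k\le J_i+m). \tag{3.7}$$

For $0<b\le a\le\frac12$, let $P_i(a,b)$ be the statement that an $(i,m,m^aJ_i^{-b})$-reference point exists for every $m\ge1$, with constants independent of $m$. Note that $m^at^{-b}\ge\sqrt{m/t}$ for $1\le m\le t$.

**Lemma 3.7.** (i) *If $P_i(a,b)$ holds, then $\|x_t-x_s\|\le C(t-s)^at^{-b}$ for $J_i\le s<t\le J_{i+1}$.*

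(ii) *If $P_i(a,b)$ and $P_i(a',b')$ hold, $J_i\le t<J_{i+1}$ and $M=t-J_i+1$, then*

$$\Phi_t\le C\,M^{a+a'/2-1/2}\,t^{-b-b'}.$$

*Proof.* (i) Put $m=t-s$. We may assume that $m<t/2$. Let $\delta_k=\|x_{k+m}-x_k\|$. Then $\delta_{J_i}\le Cm^aJ_i^{-b}$, by (3.7) if $m\le J_i$ and by boundedness otherwise. For $J_i\le k<s$, (3.4) gives

$$(k+1)\delta_{k+1}\le k\delta_k+\sqrt{m/k}.$$

Thus $s\delta_s\le Cm^as^{1-b}+2\sqrt{ms}$, which proves (i).

(ii) Part (i) and Lemma 3.6, with $s=\max\{J_i,\lceil t/2\rceil\}$, give

$$\|x_{t+1}-x_t\|+1/t\le CM^{(a'-1)/2}t^{-b'}.$$

If $M\ge J_i$, then $M^at^{-b}\ge c$, and (3.3) proves the claim. Otherwise $J_i\asymp t$. In this case use (3.7) with $m=M$ and $d=\min\{M^aJ_i^{-b},M^{a'}J_i^{-b'}\}$, noting that $d/M\le CM^{(a'-1)/2}t^{-b'}$. $\square$

**Lemma 3.8.** *We have $\Phi_k\le C/k$ for $k<J_1$. If $K\ge1$, then $P_1(\frac12,\frac12)$ holds. Moreover, for $1\le i<K$:*

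(i) *if $q\ge2$, then $P_i(\frac1q,\frac1q)$ implies $P_{i+1}(\frac1{q+1},\frac1{q+1})$;*

(ii) *if $P_i(a,b)$ holds and $\Phi_k\le Ck^{-2b}$ on $[J_i,J_{i+1})$, then $P_{i+1}(\frac12,b)$ holds.*

*Proof.* For $k<J_1$, Theorem 1.1 gives $\|x_{k+1}-x_k\|\le4/k$, and (3.3) gives $\Phi_k\le C/k$.

We prove the other three assertions together, taking $i=0$ for $P_1(\frac12,\frac12)$. Write $J=J_{i+1}$, fix $m\ge1$, and let $d$ be the radius required in the conclusion. If $d\ge1/8$, then $x^*$ is a reference point. Otherwise put $M=\lceil m/d\rceil=\lceil Jd^q\rceil$ in (i), and $M=\lceil m\rceil$ in the other two cases. Then $m\le M\le J/32$ and $M/J\le d$.

If $M>J-J_i$, then $i\ge1$ and $J_i\asymp J$. The hypothesis provides an $(i,M,d)$-reference point. By (3.7), it is also an $(i+1,m,d)$-reference point.

Now let $M\le J-J_i$. In all three cases,

$$\|x_k-x_J\|\le Cd\quad(J-M\le k\le J),\qquad\frac1M\sum_{k=J-M}^{J-1}\Phi_k\le\frac{Cd^2}m. \tag{3.8}$$

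For $i=0$ this follows from the first paragraph. For $i\ge1$ the distance bound follows from Lemma 3.7(i). The bound on the mean follows from (3.3) in case (i), and from the hypothesis in case (ii).

Fix $x\in H$ and $j>i$. For $J-M\le k<J$, (3.2) and (3.6) yield

$$\|R_{\ell_j}x-x_{k+1}\|^2+c\,\Phi_{\ell_j}(x)\le(1+1/M)\|x-x_k\|^2+C\Phi_k+CM/J^2.$$

Average over $k$, and let $y$ be the mean of $x_{J-M+1},\dots,x_J$. The mean of $\|x-x_k\|^2$ exceeds that of $\|x-x_{k+1}\|^2$ by at most $\|x-x_{J-M}\|^2/M$. The variance of the points $x_{k+1}$ then cancels from both sides. By (3.8), what remains is (3.5) for all $j\ge i+1$. Also, $\|x_J-y\|\le Cd$. $\square$

Define

$$\kappa_0=1,\qquad\kappa_1=\tfrac34,\qquad\kappa_2=\tfrac23,\qquad\kappa_i=\frac1{i+1}+\frac{\kappa_{i-1}}2\quad(i\ge3).$$

Then $\kappa_3=7/12$. By induction, $\kappa_i\ge2/(i+1)$ for $i\ge2$, and hence the sequence is decreasing.

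**Theorem 3.9.** *Under Assumptions 3.1 and 3.2, Algorithm 3.3 satisfies*

$$f(T_{\lambda_n}\hat x_n)-\min f+\|\hat x_n-T_{\lambda_n}\hat x_n\|^2+\|\hat x_n-S\hat x_n\|^2\le Cn^{-\kappa_K}.$$

*Proof.* Lemma 3.8 gives $P_i(\frac1{i+1},\frac1{i+1})$ for $1\le i\le K$. We show that $\Phi_t\le Ct^{-\kappa_i}$ on $[J_i,J_{i+1})$. The case $i=0$ is already known.

For $i=1,2$, use Lemma 3.7(ii) with all four exponents equal to $1/(i+1)$. The resulting bounds are $CM^{1/4}t^{-1}\le Ct^{-3/4}$ and $Ct^{-2/3}$.

For $i\ge3$, Lemma 3.8(ii) gives $P_i(\frac12,\kappa_{i-1}/2)$ inductively. The induction starts from $P_2(\frac13,\frac13)$ and uses the fact that decreasing $b$ weakens $P_i(a,b)$. Now Lemma 3.7(ii) gives

$$\Phi_t\le CM^{\frac1{i+1}-\frac14}\,t^{-\kappa_i}\le Ct^{-\kappa_i}.$$

Finally, $\|x-Sx\|\le2\|x-R_\lambda x\|+2\|x-T_\lambda x\|$. Lemma 2.1(iii), applied at $\hat x$ with $y=T_\lambda x$, gives $\varphi_\lambda(\hat x)\le C(\varphi_\lambda(x)+\|\hat x-x\|^2)$. The theorem follows from Remark 3.4. $\square$

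### 3.2. The lower bound

We take $h=0$, prescribe an orbit of (3.1), and recover $S$ from Lemma 2.2. Fix a large $n$.

The time scales used below are finitely many powers of a number $N$, with positive rational exponents depending only on $K$. We take for $N$ the largest integer not exceeding $c_0n$ for which these powers are integers. Here $c_0>0$ is a sufficiently small constant, so $N\asymp n$.

Given scales $N=M_1\ge\dots\ge M_{K+1}$, we now let $J_{K+1}=n+1$ mark the end of the run, and set

$$J_{i-1}=J_i-30M_i\qquad(2\le i\le K+1).$$

For small $c_0$ we have $J_1-25N>n/2+1$.

A *block* consists of a Hilbert space, a function $g(x)=\sum_jw_j|x^{(j)}|$ of finitely many orthonormal coordinates with weights $w_j\ge0$, and points $u=x_1,\dots,x_{n+1}$. Put $p_k=T_{\lambda_k}^2x_k$. Thus each weighted coordinate is soft-thresholded at level $2\lambda_kw_j$. Define $o_k$ by

$$x_{k+1}=\frac u{k+1}+\frac k{2(k+1)}(x_k+o_k).$$

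Adjoin an index $-\infty$ at which $x,p,o$ vanish. For $s<t$ in $\{-\infty,1,\dots,n\}$ and any sequence $y$, write

$$[y]=y_t-y_s,\qquad y_k^+=y_{k+1},\qquad\Delta y=y^+-y .$$

The *slack* of the block is

$$\Sigma(s,t)=\tfrac14\big(\|[p]\|^2-\|[o]\|^2\big).$$

If $\Sigma\ge0$, Lemma 2.2 gives a nonexpansive $S$ with $S0=0$ and $Sp_k=o_k$. The block is then an orbit of (3.1), with $x^*=0$. Slacks add under orthogonal sums. Multiplying all points and weights by $a>0$ multiplies the slack by $a^2$.

Let $\rho_m=\min\{1,(t-s)/m\}$ and $E_0=\rho_n^2/n$. Define

$$E_{m,d,J}(s,t)=\begin{cases}d^2\rho_m^2/m,&\text{if }|s-J|\le25m\text{ or }|t-J|\le25m,\\0,&\text{otherwise.}\end{cases}$$

A function $E$ is *available* if some block with $\|u\|=O(1)$ has $\Sigma\ge E$. We say that *$(m,d)$ is available at $J$* if $E_{m,d,J}$ is available. If $E$ is available and a block with $u=0$ has $\Sigma\ge cE'-CE$, then scaling and summing show that $E'$ is available.

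**Lemma 3.10.** (i) *$E_0$ is available. Hence $(N,1)$ is available at every $J_i$.*

(ii) *If a block has $x_k=0$ for $k\le n/2+1$ and $\sup_k\|x_k\|=O(1)$, then*

$$\Sigma\ge\tfrac14\big(\|[p]\|^2-\|[x]\|^2\big)-\langle[\Delta x],[x^+]\rangle-\mathcal A-O(E_0), \tag{3.9}$$

*where $\mathcal A=\frac{16}n(\|[x]\|+\|[x^+]\|)^2$.*

(iii) *Let $v$ be supported in $|k-J|\le25m$, with $v=O(d/m)$ and $\Delta v=O(d/m^2)$. Let $y=O(d)$, and let $\Delta y=O(d/m)$ within distance $m$ of the support of $v$. Then $\langle[v],[y^+]\rangle=O(E_{m,d,J})$.*

*Proof.* (i) On $\mathbb R$, take $g=0$, $u=1$ and $o_k=(1-1/n)x_k$. Then $x_k=\frac1k\sum_{j=0}^{k-1}(1-\frac1{2n})^j$. For $k\le n$, this gives $x_k\ge c$ and $x_k-x_{k+1}\ge c/n$. Thus $\Sigma\ge[x]^2/(4n)\ge cE_0$.

(ii) Here $o_k=2x_{k+1}-x_k+2a_k$ with $a_k=x_{k+1}/k$. Without $a_k$, the slack equals the first two terms of (3.9). With $Z=\|[x]\|+\|[x^+]\|$, we have

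$$\|[2x^+-x]\|\le2Z,\qquad\|[a]\|\le\tfrac2n\big(Z+O(\rho_n)\big).$$

The loss caused by $a$ is at most $2Z\|[a]\|+\|[a]\|^2\le\mathcal A+O(E_0)$.

(iii) The product vanishes unless $s$ or $t$ lies in the support of $v$. In that case $[v]=O(d\rho_m/m)$ and $[y^+]=O(d\rho_m)$. $\square$

Fix a smooth even function $\chi$ that is nonincreasing on $[0,\infty)$, equals $1$ on $[-3,3]$, and vanishes outside $[-4,4]$.

The ratio $d/m$ should be read as a speed. The next lemma shortens the time scale while keeping the speed.

**Lemma 3.11.** *Let $m'\le m\le N$ and $d\le1$. If $(m,d)$ is available at $J=J_i$, then so is $(m',d')$, where $d'=dm'/m$.*

*Proof.* If $m'>m/100$, then $E_{m',d',J}=O(E_{m,d,J})$. Otherwise measure time from $J$, and take the scalar block with $g=0$ and

$$x_k=\frac dm\chi(k/m)\,b_k,\qquad b_0=0,\qquad\Delta b_k=2-\max\Big\{-1,\min\Big\{1,\frac k{26m'}\Big\}\Big\}.$$

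We have $x=O(d)$ and $\Delta x=O(d/m)$, so $\mathcal A=O(E_{m,d,J})$. If $|s|,|t|<3m$, then

$$-[\Delta x][x^+]\ge\frac{d^2}{m^2}(\Delta b_s-\Delta b_t)(t-s)\ge\frac1{26}E_{m',d',J}.$$

For any other pair, either $t-s\ge m$, or $[s,t]$ lies in the region $|k|>2m$, where $\Delta^2x=O(d/m^2)$. In both cases $|[\Delta x][x^+]|+E_{m',d',J}=O(E_{m,d,J})$. Now apply (3.9). $\square$

An increase of the step size allows us to shorten the time scale while keeping the distance $d$, and so to gain speed.

**Lemma 3.12.** *Let $1\le i\le K+1$, $J=J_i$ and $M=M_i$. Suppose that $(m,d)$ and $(M,D)$ are available at $J$, where $0<d\le D\le1$. Put $L=md/D$ and assume that*

$$m\le M\le m^2,\qquad m\le L^2 .$$

(i) *If $i\le K$ and $L\le M_{i+1}\le L^2$, then $(L,d)$ is available at every $J_j$ with $j>i$.*

(ii) *If $i=K+1$, there is a block with $\|u\|=O(1)$ and $\Sigma\ge0$ in which a coordinate of $T_{\lambda_n}x_n$ is at least $d$ and has weight comparable to $D/m$.*

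*Proof.* Measure time from $J$. Put

$$\nu=d/L=D/m,\qquad\mathcal E=E_0+E_{m,d,J}+E_{M,D,J}.$$

The hypotheses give $L\le m$ and

$$\nu^2\le\min\{d^2/m,\ D^2/M\}. \tag{3.10}$$

We use the cutoffs

$$\theta_k=\chi(k/m),\qquad U_k=\chi(k/(3M)),\qquad G_k=\chi(k/(5M)).$$

The block has one vector component $Y$ and three scalar components $\zeta,\xi,\pi$. Only $\zeta$ carries a weight. The component $Y$ supplies the new slack, while $\xi$ and $\pi$ offset losses caused by $\zeta$. In case (ii), only pairs with $t<0$ occur.

**Step 1. The vector component.** Take a smooth nonnegative $e\in L_2(\mathbb R)$ of norm one, supported in $[0,1]$, and put $e_k=e(\cdot-k/L)$. Then $\Delta e_k=O(L^{-1})$ and $\Delta^2e_k=O(L^{-2})$. The number $\gamma=\langle e_s,e_t\rangle\in[0,1]$ depends only on $t-s$. It vanishes for $t-s\ge L$ and satisfies $1-\gamma\ge c\rho_L^2$.

Set $Y_k=d\theta_ke_0$ for $k\le0$. In case (i), let $k_0=J_j-J\ge30L$, and for $k\ge0$ set

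$$Y_k=a_ke_k,\qquad a_0=d,\qquad a_{k+1}=(1-\beta_k)a_k,$$

$$\beta_k=\frac{C_1}{L^2}+\frac\varepsilon N+\frac\varepsilon L\exp\Big(-\frac{|k-k_0|}L\Big).$$

The absolute constants $\varepsilon\le1/6$ and $C_1$ are chosen below. For large $n$, we have $\beta_k\le3\varepsilon/L$. With absolute constants independent of $\varepsilon$ and $C_1$, it follows that

$$|\Delta^2a_k|\le C\beta_ka_k/L,\qquad\|\Delta Y_k\|\le Ca_k/L,\qquad\|\Delta^2Y_k\|\le Ca_k/L^2\qquad(k\ge0).$$

The rest of the run has length at most $30K\min\{L^2,N\}$. Hence $a_k\asymp d$ throughout, with constants independent of $c_0$.

Define $\mathcal R=-\langle[\mathbf 1_{k\ge0}\Delta Y],[Y^+]\rangle$. For $0\le s<t$, expanding the squares gives

$$2\mathcal R=(1-\gamma)(a_s^2-a_{s+1}^2+a_t^2-a_{t+1}^2)+\gamma\big([a]^2-[a^+]^2\big)-\|[\Delta Y]\|^2 .$$

The middle term vanishes unless $t-s<L$. In that case its modulus is at most $C(t-s)^2\beta_s^2a_s^2/L\le C\varepsilon\beta_sa_s^2\rho_L^2$. The last term has modulus at most $Ca_s^2\rho_L^2/L^2$. Taking $\varepsilon$ small and $C_1$ large, we obtain

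$$\mathcal R\ge c(\beta_s+\beta_t)d^2\rho_L^2\qquad(0\le s<t). \tag{3.11}$$

Likewise, for $t\ge0$,

$$-2\langle\Delta Y_t,Y_{t+1}\rangle=a_t^2-a_{t+1}^2-\|\Delta Y_t\|^2\ge\tfrac12\beta_ta_t^2.$$

If $s<0$, then $Y_{s+1}=\theta_{s+1}Y_0$. For $t\ge L$ this vector is orthogonal to $\Delta Y_t$. For $0\le t<L$ we have $\|Y_{t+1}-Y_0\|\le C\nu(t+1)$. Hence, with an absolute constant $C_2$,

$$\mathcal R\ge c\beta_td^2\quad(s<0,\ t\ge L),\qquad\mathcal R\ge-C_2\nu^2(t+1)\quad(s<0\le t<L). \tag{3.12}$$

**Step 2. The scalar components.** Put

$$\Gamma=2C_2+6,\qquad\delta=\Gamma\nu,\qquad w=\frac{\delta}{2(\ell_i-\ell_{i-1})},\qquad\Lambda=2\ell_{i-1}w,\qquad\Xi=\Gamma(d+\delta).$$

In case (ii), read $\ell_{K+1}$ as $\ell_K+1$. Note that $\Lambda=O(\nu)$ and $\nu\Xi=\delta(d+\delta)$.

Let $\phi_k=d$ for $k\le0$ and $\phi_k=\max\{d-\nu k,0\}$ for $k\ge0$. Thus $\Delta\phi=-\nu\iota$, where $\iota$ is the indicator of $[0,L)$. Take a smooth nonincreasing $\psi$ that vanishes on $(-\infty,-6]$, is constant on $[6,\infty)$, and has slope $-1$ on $[-5,5]$. For a constant $\Pi$ to be chosen, define $\eta_k=\theta_k(\delta+\phi_k)$ and

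$$\zeta_k=\Lambda G_k+\eta_k,\qquad\xi_k=\theta_k(\Xi+\phi_k),\qquad\pi_k=U_k\big(\Pi D+d\psi(k/m)\big).$$

Our block is $x_k=(\zeta_k,\xi_k,\pi_k,Y_k)$, with $g=w|\zeta|$ and $u=0$.

The threshold $2\lambda_kw$ equals $\Lambda$ on $[-20M,0)$. It equals $\Lambda+\delta$ on $[0,L]$ and is at least $\Lambda+\delta$ afterwards. So the first coordinate of $p_k$ is

$$q_k=\begin{cases}\eta_k,&k<0,\\ \phi_k,&k\ge0.\end{cases}$$

Write $r_k=\eta_k-q_k=\delta\theta_k\mathbf 1_{k\ge0}$.

**Step 3. The cutoff terms.** The parts of $\Delta x$ that come from $\Delta\theta$, $\Delta U$ and $\Delta G$ contribute $O(\mathcal E)$ to (3.9). This follows by applying Lemma 3.10(iii) to each component, with $(m,d)$ for $\theta$ and $(M,D)$ for $U$ and $G$. Also, $\Lambda^2[G]^2=O(\mathcal E)$ by (3.10).

Outside $\mathcal A$, the remaining terms involving $G$ are

$$-\tfrac12\Lambda[G][\eta]+\nu\Lambda[\iota][G^+]. \tag{3.13}$$

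They are $O(\nu d)$, and they vanish unless one index has $|k|\le4m$ and the other has $|k|\ge14M$.

The remaining part of $\Delta\pi$ is $v_k=d\big(\psi((k+1)/m)-\psi(k/m)\big)\le0$. By Lemma 3.10(iii), it contributes

$$-\Pi D[v][U^+]+O(\mathcal E).$$

The first term is nonnegative, because $U^+=1$ wherever $v\ne0$. On the pairs just described it equals $\Pi Dd/m=\Pi\nu d$. Fix $\Pi$ so large that this term dominates (3.13). We have shown that

$$\Sigma\ge\mathcal M+\mathcal R-\mathcal A-O(\mathcal E), \tag{3.14}$$

where

$$\mathcal M=-\tfrac12[r][q]-\tfrac14[r]^2+\nu[\iota][\eta^++\xi^+].$$

**Step 4. The term $\mathcal M$.** We distinguish five cases.

(a) If $t<0$, or if $0\le s<t<L$, then $\mathcal M=0$.

(b) If $L\le s<t$, then $\mathcal M=-\frac14\delta^2[\theta]^2=O(\mathcal E)$, by (3.10).

(c) If $0\le s<L\le t$, then $\theta_{t+1}\le\theta_t$, and so

$$\mathcal M\ge(1-\theta_t)\big(\nu\Xi-\tfrac12\delta d-\tfrac14\delta^2\big)\ge0.$$

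(d) If $s<0$ and $t\ge L$, then $\mathcal M=\frac12r_t\eta_s-\frac14r_t^2$. This is nonnegative when $s\ge-3m$ or $t\ge4m$. Otherwise it is at least $-\delta^2\ge-O(\mathcal E)$.

(e) If $s<0\le t<L$, then

$$\mathcal M=\tfrac\delta2\big(\theta_s(d+\delta)-\phi_t\big)-\tfrac{\delta^2}4+\nu\big(\delta+\Xi+2\phi_{t+1}-\theta_{s+1}(\delta+\Xi+2d)\big).$$

Replacing $\theta_s$ by $\theta_{s+1}$ changes this only when $s<-3m$, and then by $O(d^2/m)=O(\mathcal E)$. The resulting expression is affine in $\theta_{s+1}\in[0,1]$. Its value at $0$ is at least $\delta d/2\ge\frac\Gamma2\nu^2(t+1)$. Its value at $1$ is

$$\tfrac12\delta\nu t+\tfrac14\delta^2-2\nu^2(t+1)\ge(\Gamma/2-2)\nu^2(t+1).$$

By (3.12) and the choice of $\Gamma$,

$$\mathcal M+\mathcal R\ge\nu^2(t+1)-O(\mathcal E). \tag{3.15}$$

**Step 5. The anchor term $\mathcal A$.** On $k\le0$, the block is a sum of two parts. One has size $O(d)$ and increments $O(d/m)$, and is supported in $[-6m,0]$. The other has size $O(D)$ and increments $O(D/M)$, and is supported in $[-20M,0]$. Hence $\mathcal A=O(\mathcal E)$ when $t<0$.

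In case (e), splitting the increments at time $0$ gives

$$\mathcal A\le O(\mathcal E)+C\nu^2(t+1)^2/n.$$

Since $t+1\le N\le c_0n$, (3.15) absorbs the last term when $c_0$ is small.

For all other pairs, remove the parts $\Lambda G$ and $\Pi DU$, which contribute $O(\mathcal E)$. The rest of the block has size $O(d)$ and increments $O(\nu)$. Therefore

$$\mathcal A\le O(\mathcal E)+Cd^2\rho_L^2/n.$$

Since $\beta_k\ge\varepsilon/N$, half of the lower bound in (3.11) or (3.12) absorbs the last term when $c_0$ is small. The constants in these two absorptions do not depend on $c_0$.

Thus $\Sigma\ge-O(\mathcal E)$ for every pair. In case (i), we also have $\beta_k\ge c/L$ for $|k-k_0|\le25L$, and all such $k$ exceed $L$. Hence

$$\Sigma\ge cE_{L,d,J_j}-O(\mathcal E),$$

which proves (i).

In case (ii), add blocks that supply a sufficiently large multiple of $\mathcal E$. Iteration $n$ corresponds to $k=-1$. The first coordinate of $T_{\lambda_n}x_n$ is therefore $\Lambda/2+\delta+d\ge d$, and its weight is $w\asymp D/m$. $\square$

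**Theorem 3.13.** *Under Assumption 3.2, for all sufficiently large $n$,*

$$W_K(n)\ge c\,n^{-\kappa_K}\quad(0\le K\le3),\qquad W_K(n)\ge c\,n^{-12/K}\quad(K\ge4).$$

*The examples can be taken in Euclidean spaces, with $h=0$ and $g$ a weighted $\ell_1$ seminorm.*

*Proof.* In each case we reach Lemma 3.12(ii) with $d\ge N^{-1/2}$. We then replace each copy of $L_2(\mathbb R)$ by the span of the finitely many vectors used, rescale so that $\|u\|\le1$, and apply Lemma 2.2. Since $\|\hat x_n-x_n\|=o(d)$ by Remark 3.4, this gives

$$W_K(n)\ge c\,Dd/m. \tag{3.16}$$

*The case $K=0$.* Take $m=M=N$ and $d=D=1$.

*The cases $K=1,2$.* Take all $M_i=N$, $D=1$ and $d=N^{-1/(2K+2)}$. By Lemmas 3.10 and 3.11, $(Nd,d)$ is available at $J_1$. Successive applications of Lemma 3.12(i) make $(Nd^i,d)$ available at $J_i$. Their hypotheses hold because all these time scales lie in $[\sqrt N,N]$. At $J_{K+1}$ we have $m=\sqrt N$ and $L^2=Nd^2\ge m$. So (3.16) gives the exponent $\frac12+\frac1{2K+2}=\kappa_K$.

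*The case $K=3$.* Take $M_1=M_2=M_3=N$ and $M_4=N^{2/3}$. Starting from Lemma 3.11 and using $D=1$, we obtain two chains of time scales, available at $J_1,\dots,J_4$:

$$\begin{aligned}d=N^{-1/6}:&\qquad N^{5/6}\to N^{2/3}\to N^{1/2}\to N^{1/3},\\ d=N^{-1/12}:&\qquad N^{11/12}\to N^{5/6}\to N^{3/4}\to N^{2/3}.\end{aligned}$$

Each arrow satisfies the hypotheses of Lemma 3.12(i). At $J_4$, use

$$(m,d)=(N^{1/3},N^{-1/6}),\qquad(M,D)=(N^{2/3},N^{-1/12}).$$

Then $L=N^{1/4}$, and (3.16) gives the exponent $7/12$.

*The case $K\ge4$.* Let $k_j=\lfloor(1-2^{-1/2})2^{-j/2}K\rfloor$ for $j\ge0$, and enlarge $k_0$ so that $\sum_jk_j=K$. Let $r$ be the first index with $k_r=0$. Divide the increases into consecutive groups of sizes $k_0,\dots,k_{r-1}$. Put

$$N_j=N^{2^{-j}},\qquad b_j=N_j^{-1/(2k_j+2)},\qquad D_0=1,\qquad D_{j+1}=b_jD_j .$$

Take $M_i=N_j$ in group $j$, and $M_{K+1}=N_r$.

Suppose that $(N_j,D_j)$ is available at every $J_i$ from group $j$ onward. This holds for $j=0$. By Lemma 3.11, $(N_jb_j,D_{j+1})$ is available at the first increase of the group. Each of its $k_j$ increases multiplies the time scale by $b_j$, by Lemma 3.12(i). The hypotheses hold because these scales lie in $[\sqrt{N_j},N_j]$ and the last one is $N_jb_j^{k_j+1}=N_{j+1}$. Hence $(N_{j+1},D_{j+1})$ is available at all later $J_i$.

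Finally, use (3.16) with $m=M=N_r$ and $d=D=D_r$. Here $D_r\ge N^{-1/2}$, because $k_j\ge1$ for $j<r$. The resulting exponent is

$$\sum_{j=0}^r\frac{2^{-j}}{k_j+1}\le\frac1{(1-2^{-1/2})^2K}<\frac{12}K.\qquad\square$$

## 4. Applications and Illustrations

### 4.1. Application to nondecreasing step sizes

The schedules above are monotone and eventually constant. They therefore satisfy both $\lambda_{n+1}-\lambda_n\to0$ and $\sum|\lambda_{n+1}-\lambda_n|<\infty$, the conditions used in [15] and [4]. These conditions do not give Algorithm 3.3 a uniform polynomial rate.

**Corollary 4.1.** *Assume (A1) and (A2), and let $0<a<b<2\alpha$. There are no $C,\varepsilon>0$ such that*

$$f(T_{\lambda_n}\hat x_n)-\min f\le Cn^{-\varepsilon}$$

*for all $n$, all problems satisfying Assumption 3.1, and all nondecreasing, eventually constant sequences $\{\lambda_k\}\subset[a,b]$.*

*Proof.* Choose $K\ge4$ with $12/K<\varepsilon$, and apply Theorem 3.13 to $K+1$ distinct values in $[a,b]$. $\square$

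### 4.2. An example in $\mathbb R^3$

Theorem 3.9 fails if the step size is allowed to decrease.

**Example 1.** Assume (A1) and (A2), and fix $0<\ell_1<\ell_0<2\alpha$. For every large $n$, we construct a problem in $\mathbb R^3$ satisfying Assumption 3.1 for which one change from $\ell_0$ to $\ell_1$ gives an objective gap of at least $cn^{-1/2}$.

Let $N=L^2$ be the largest square not exceeding $c_0n$. Make the change at $J=n-L$, and measure time from $J$. Put

$$\nu=1/L,\qquad\delta=4\nu,\qquad w=\frac\delta{2(\ell_0-\ell_1)},\qquad\Lambda=2\ell_0w.$$

Let $\phi_k=0$ for $k\le0$, and $\Delta\phi_k=\nu(1-\frac k{2L})$ for $0\le k\le L$. With $G,U$ as in Lemma 3.12 for $M=N$, consider the block

$$\zeta_k=\Lambda G_k+\phi_k,\qquad\pi_k=\Pi U_k-\phi_k,\qquad g=w|\zeta|.$$

The thresholded coordinate is $q_k=(\delta+\phi_k)\mathbf 1_{k\ge0}$. Lemma 3.10 does not use the order of the step sizes, so it gives

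$$\begin{aligned}\Sigma\ge{}&\tfrac14\big([q]^2-[\phi]^2\big)-2[\Delta\phi][\phi^+]-\tfrac Cn\big([\phi]^2+[\phi^+]^2\big)\\&+\Pi[\Delta\phi][U^+]-\tfrac12\Lambda[G][\phi]-\Lambda[\Delta\phi][G^+]-O(E_0).\end{aligned}$$

The term containing $\Pi$ is nonnegative. The terms containing $G$ vanish unless $s\le-14N$ and $t\ge0$. In that case they are $O(\nu)$, while the term containing $\Pi$ is at least $\Pi\nu/2$. So these three terms have a nonnegative sum for large $\Pi$.

The first line on the right vanishes if $t<0$. It is at least $2\nu^2-C/n$ if $s<0\le t$, and at least $\nu^2(t-s)^2(\frac1{2L}-\frac Cn)$ if $0\le s<t$. It is therefore nonnegative for small $c_0$.

Adding a multiple of the scalar block of Lemma 3.10(i) makes the slack nonnegative. At iteration $n$ the objective gap is at least $w\phi_L\ge w/2\asymp n^{-1/2}$. Rescaling, Lemma 2.2 and Remark 3.4 complete the example.

Table 1 collects the results. In the worst case, one decrease costs more than three increases.

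**Table 1.** Worst-case objective gap, up to constants, under Assumption 3.1, (A1) and (A2), with fixed step values.

| Changes of step size | Lower bound | Upper bound |
|---|---|---|
| none | $n^{-1}$ | $n^{-1}$ |
| one increase | $n^{-3/4}$ | $n^{-3/4}$ |
| two increases | $n^{-2/3}$ | $n^{-2/3}$ |
| three increases | $n^{-7/12}$ | $n^{-7/12}$ |
| $K\ge4$ increases | $n^{-12/K}$ | $n^{-\kappa_K}\le n^{-2/(K+1)}$ |
| one decrease | $n^{-1/2}$ | not considered |
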